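# OFFLINE REINFORCEMENT LEARNING IN NEARLY DETERMINISTIC TASKS WITH REALIZABILITY AND CONCENTRABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value target lower bounding treats a sampled return as a bound on the optimal value. This is exact in deterministic tasks and biased otherwise. We ask how nearly deterministic a task must be for a policy to be learned from a fixed replay buffer, assuming only a finite class $\mathcal F$ containing $Q^*$ and all-policy concentrability $C$. Suppose each transition departs from its usual outcome with probability at most a known $p$, the horizon is $H$, and $\delta=pH\le1$. For small target losses $\varepsilon\gtrsim\delta+C\delta^2$, we prove that the minimax number of episodes is
$$(1+Cp)^H\,\frac{\log|\mathcal F|}{\varepsilon},$$
up to logarithms and factors polynomial in $C$ and $H$. The upper bound comes from a new test on sampled value targets, which enumerates pairs of candidates. The lower bound applies to every learner that is not told the behavior policy. Exponential growth in $C\delta$ persists under a known, uniformly random behavior policy when $C\delta\lesssim\sqrt H$. Finally, for an unknown behavior policy, $Cp\le1$, and $C$ above a constant, beating the loss $\delta+C\delta^2$ by a large constant factor can require $e^{\Omega(H)}$ episodes with $\log_2|\mathcal F|=H$.

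## 1 INTRODUCTION

Value learning fits a function to targets computed from past experience. In a deterministic task, an experience can be repeated, so its return bounds the optimal value from below. *Faster Reinforcement Learning with Value Target Lower Bounding* (cited as VTLB) uses this to raise the Bellman target, without importance weights or a model.

In a stochastic task, a high return may be luck. Appendix A.7 of VTLB exhibits the resulting bias. It suggests that the bias is small when transitions are nearly deterministic, and leaves its removal to future work.

With function approximation, the two extremes are far apart. In deterministic tasks, a class containing $Q^*$ and a buffer with good coverage suffice for learning. In general stochastic tasks they do not (Foster et al., 2022). In between, let $\delta$ bound the expected number of unusual transitions per episode, and let $C$ measure coverage. The standard analysis of residual minimization guarantees a loss of order $C\delta$, which says nothing once $\delta\ge1/C$.

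This raises two questions. How much randomness can be tolerated with polynomially many episodes? How much of the bias can be removed?

Our algorithm starts from one observation. The optimal value misses its own sampled target only rarely, and this stays true inside *every* set of states, however small. A wrong candidate can hide its errors among the lucky transitions of the whole buffer. It is much harder to hide them inside the set where it disagrees with $Q^*$.

---

**Algorithm 1** Conditional miss-rate test

---

**Input:** $n$ episodes with empirical distribution $\hat P$, class $\mathcal F$, noise level $p$

1. Set $\xi=4p$, $\theta=1+1/H$, and $u_h=2\xi(H+1-h)$.
2. For $f\in\mathcal F$, let $y_h^f=r_h+\max_a f(s_{h+1},a)$ be the sampled target. Let $X_h^f$ be the *miss* event $\{|y_h^f-f(s_h,a_h)|>\xi\}$.
3. The *cells* of $f$ at step $h$ are the sure event and, for each $g\in\mathcal F$, the event $\{|f(s_h,a_h)-g(s_h,a_h)|>u_h\}$.
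4. Let $S(f)$ be the maximum of $\hat P(K\cap X_h^f)-\theta^2p\,\hat P(K)$ over all steps $h$ and cells $K$ of $f$ at that step.

**Output:** a greedy policy of any $\hat f$ minimizing $S$

---

We show that Algorithm 1 reduces the bias from order $C\delta$ to order $\delta+C\delta^2$, at a sample cost governed by $(1+Cp)^H$. We then prove lower bounds for both quantities. All results assume $\delta\le1$, realizability and all-policy coverage.

## 2 THEORETICAL RESULTS FOR NEARLY DETERMINISTIC TASKS

### 2.1 BACKGROUND

We consider finite episodic MDPs with steps $h=1,\dots,H$, a random initial state, and rewards in $[-1,1]$. Each state belongs to one step. The number of states is unrestricted. Policies may be randomized and depend on the history. The *loss* of a policy $\pi$ with expected return $J(\pi)$ is
$$J^*-J(\pi)=\mathbb E^\pi\sum_{h=1}^H\big[V^*(s_h)-Q^*(s_h,a_h)\big]\le 2H. \tag{1}$$

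The learner receives a finite class $\mathcal F$ of functions from state-action pairs to $[-1,1]$, with $Q^*\in\mathcal F$ (*realizability*). We write $V_f(s)=\max_a f(s,a)$ and $\pi_f$ for a greedy policy. All values are zero after step $H$. The class need not be closed under Bellman backups.

The learner also receives $n$ independent, complete episodes from a behavior policy $\mu$.

**Definition 2.1.** The *concentrability* is at most $C$ if, for every $\pi,h,s,a$,
$$P^\pi(s_h=s,a_h=a)\le C\,P^\mu(s_h=s,a_h=a).$$

**Definition 2.2.** An MDP is *$p$-deterministic* if every $(s,a)$ has one outcome $(r,s')$ of probability at least $1-p$.

Throughout, $H\ge10$, $C\ge8$, $0<p\le1/H$, and $\delta=pH$. The letters $c,c'$ denote positive absolute constants.

The learner knows $H,C,p$ and $\mathcal F$. It is not told $\mu$, or which outcomes were the usual ones. For an integer $d\ge1$, let $R_n$ be the minimax expected loss over realizable, $p$-deterministic instances with concentrability at most $C$ and $|\mathcal F|\le2^d$. Let $N(\varepsilon)=\min\{n:R_n\le\varepsilon\}$.

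For comparison, the performance bound of Xie & Jiang (2020) gives
$$J^*-J(\pi_f)\le\sum_h(\mathbb E^{\pi^*}-\mathbb E^{\pi_f})\big[y_h^f-f(s_h,a_h)\big]\le C\sum_h\mathbb E^\mu\big|y_h^f-f(s_h,a_h)\big|.$$
The last sum is at most $8\delta$ when $f=Q^*$. Minimizing it with unlimited data therefore guarantees loss $8C\delta$.

### 2.2 SAMPLE COMPLEXITY

**Theorem 2.3.** *On every realizable, $p$-deterministic instance with concentrability at most $C$, with probability at least $1-\beta$, Algorithm 1 has loss at most*
$$32(\delta+C\delta^2)+c'\,CH^3(1+Cp)^H\,\frac{\log(8H|\mathcal F|^2/\beta)}{n}.$$

The factor $(1+Cp)^H$ is necessary, with exactly this base.

**Theorem 2.4.** *For $0<\varepsilon\le1/100$, even with two actions,*
$$N(\varepsilon)\ge c\,(1+Cp)^{H-2}\,d/\varepsilon.$$

Taking $\beta=\varepsilon/(8H)$ in Theorem 2.3 gives the main result.

**Corollary 2.5.** *If $64(\delta+C\delta^2)\le\varepsilon\le1/100$, then*
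$$c\,(1+Cp)^{H-2}\,\frac d\varepsilon\ \le\ N(\varepsilon)\ \le\ c'\,CH^3(1+Cp)^H\,\frac{d+\log(H/\varepsilon)}{\varepsilon}.$$

In this range, the sample complexity is polynomial in $C$ and $H$ exactly when $H\log(1+Cp)=O(\log(CH))$. When $Cp\le1$, the condition reads $C\delta=O(\log(CH))$.

For example, let $C=H$. At $\delta=(\log H)/H$, polynomially many episodes give loss $O((\log^2H)/H)$, while the residual bound $8C\delta$ diverges. At $\delta=H^{-2/3}$, almost every episode under every policy has no unusual transition. Yet loss $1/100$ requires $\exp(\Omega(H^{1/3}))$ episodes.

### 2.3 KNOWN BEHAVIOR AND THE REMAINING BIAS

Importance weights do not remove the exponential dependence on $C\delta$.

**Theorem 2.6.** *Let $1024\le C\delta\le512\sqrt H$. If $n\le\frac13\,2^{\lfloor C\delta/1024\rfloor}$, then $R_n\ge1/120$. This holds even for instances with two actions, $|\mathcal F|=2$, and uniformly random behavior.*

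The bias term in Theorem 2.3 also has the right order.

**Theorem 2.7.** *Let $C\ge144$, $Cp\le1$ and $d\ge H$. If $n\le\frac12e^{H/64}$, then $R_n\ge c(\delta+C\delta^2)$, even with three actions.*

When $Cp\ll1$, there is thus a long plateau. The minimax loss falls to order $\delta+C\delta^2$ after $e^{C\delta}$ times polynomially many episodes. It stays there until $n$ is exponential in $H$.

The proofs are in Appendix A. Three remarks concern their scope.

First, the upper bound uses near determinism only to show that $Q^*$ misses with conditional probability at most $p$. If this holds with any slack $\xi\le4/H$, the same proof gives bias $8\xi H(1+C\delta)$. This covers small jitter at every step together with rare large disturbances.

Second, Algorithm 1 looks at one transition at a time, while the lower bounds allow any use of whole episodes. Hence multi-step targets, with or without debiasing, cannot improve Corollary 2.5 beyond its polynomial and logarithmic factors.

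Third, the results are statistical. Algorithm 1 enumerates pairs of candidates, and the hard instances have large state spaces.

## 3 WHERE THE RATE COMES FROM

### 3.1 FOLLOWING A DISAGREEMENT

If $f$ has no miss along $k$ consecutive steps, then $f(s_h,a_h)$ is at least the $k$-step bootstrapped return minus $k\xi$. So the test enforces the lower bounds of VTLB, together with one-step upper bounds, while budgeting for luck.

Suppose $f$ and $Q^*$ disagree at $(s_h,a_h)$, and neither misses. They see the same reward, so they still disagree at the next state, by nearly as much. They agree at the end of the episode. A large disagreement can therefore end in only two ways: through a miss, or through an action on which the two functions are close.

Consider a policy that always picks an action on which they disagree. It can lose the disagreement only through a miss. The test limits misses to about a fraction $p$ of the disagreeing data, and coverage lets this policy meet them at most $C$ times as often. The reachable probability of disagreement therefore shrinks by at most about $1+Cp$ per step. It is zero at the end, so it was at most about $(1+Cp)^H$ times the sampling error at the start.

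### 3.2 AN ILLUSTRATIVE EXAMPLE

An agent is offered a ticket worth $\sigma\in\{-1,+1\}$, up to scale. The ticket ripens at a time fixed by the initial state, and then pays $\sigma$ if it is held. Before that, at each step, an accident of probability $p$ makes it pay $-\sigma$ instead.

Tickets ripen at rate about $Cp$, so a held ticket usually pays $\sigma$. But suppose the behavior policy holds a ripe ticket with probability only about $1/C$. The buffer then contains both payouts at rate $p$. One is reproducible and the other is luck, and the learner cannot tell which. The only informative tickets are those still unripe at the last step, a fraction of about $(1+Cp)^{-H}$.

## 4 RELATED WORKS

Sampled returns serve as bounds in optimality tightening (He et al., 2017), VTLB, and long-horizon Q-learning (Abraham et al., 2026). The last work bounds the false penalties that its loss incurs in stochastic tasks. We study the best loss attainable by any learner.

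Residual minimization goes back to Baird (1995). Chen & Jiang (2019) conjectured that realizability and concentrability do not suffice for offline learning. Foster et al. (2022) proved this for data that are not complete trajectories. Jia et al. (2024) proved exponential hardness from trajectories for policy evaluation, with concentrability polynomial in the horizon. Liu et al. (2026) use their reduction for policy optimization under partial coverage. These results do not quantify the dependence on transition noise.

We borrow two devices from that line of work. Hiding states that have equal values behind random names comes from Foster et al. and Jia et al. Theorem 2.6 uses the idea of Jia et al. that an effect can be hidden behind a long run of one action. Behavior that depends on hidden variables is the familiar mechanism of confounding (Kallus & Zhou, 2020).

The closest algorithm is BVFT (Xie & Jiang, 2021), from which we take the idea of testing on cells defined by pairs of candidates. BVFT tests conditional *means*, and its polynomial guarantee needs stronger coverage than Definition 2.1. Algorithm 1 tests conditional *miss frequencies*, which lets it exploit near determinism. Definition 2.2 is the analogue of bounded label noise in classification (Massart & Nédélec, 2006).

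To our knowledge, neither the rate $(1+Cp)^H$ nor the bias $\delta+C\delta^2$ has been identified before.

## 5 CONCLUSIONS

Near determinism does justify trusting sampled targets, up to a definite limit. For $\delta\le1$, under realizability and all-policy coverage, the bias can be reduced to order $\delta+C\delta^2$. The price is $(1+Cp)^H$ up to polynomial factors, and no learner that is ignorant of the behavior policy can pay less.

### 5.1 FUTURE WORK

We have not determined the remaining bias when the behavior policy is known. Other open directions are a gradient-based version of the test, the case $\delta>1$, and buffers that grow through online interaction, as in the experiments of VTLB.

## A APPENDIX

### A.1 PROOF OF THEOREM 2.3

Write $P=P^\mu$, and write $y_h^*,X_h^*$ for the target and miss event of $Q^*$. Given $(s_h,a_h)$, the target $y_h^*\in[-2,2]$ has mean $Q^*(s_h,a_h)$ and takes one value with probability at least $1-p$. That value is within $4p=\xi$ of the mean. Hence, under every policy,
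$$P^\pi(X_h^*\mid s_h,a_h)\le p. \tag{2}$$
From here on, the noise enters only through (2), $pH\le1$ and $\xi H\le4$.

**Step 1: the selected function rarely misses in any cell.** Let $\gamma=1/H$. For any event $E$, the binomial moment generating function gives
$$\mathbb E e^{\gamma n\hat P(E)}\le e^{\gamma\theta nP(E)},\qquad \mathbb E e^{-\gamma n\hat P(E)}\le e^{-\gamma nP(E)/\theta}.$$
Here we used $e^\gamma-1\le\gamma\theta$ and $1-e^{-\gamma}\ge\gamma/\theta$.

The algorithm uses at most $4H|\mathcal F|^2$ events. Put $\eta=2H\log(8H|\mathcal F|^2/\beta)/n$. By Markov's inequality and a union bound, with probability at least $1-\beta$ they all satisfy
$$\hat P(E)\le\theta P(E)+\eta,\qquad P(E)\le\theta\hat P(E)+\eta. \tag{3}$$

Assume (3). For each cell $K$ of $Q^*$, (2) gives
$$\hat P(K\cap X_h^*)\le\theta pP(K)+\eta\le\theta^2p\hat P(K)+2\eta.$$
So $f=\hat f$ has $S(f)\le S(Q^*)\le2\eta$. Applying (3) twice more, every cell $K$ of $f$ satisfies
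$$P(K\cap X_h^f)\le\theta^4pP(K)+(\theta^3p+2\theta+1)\eta\le\theta^4pP(K)+4\eta. \tag{4}$$
Note that $\theta^4\le2$.

**Step 2: no policy often reaches a disagreement.** Let $K_h$ be the cell of $f$ defined by $g=Q^*$. Define
$$B_h=\{s\text{ at step }h:\max_a|f(s,a)-Q^*(s,a)|>u_h\},$$
$$M_h=\sup_\pi P^\pi(s_h\in B_h)=\sup_\pi P^\pi(K_h).$$
Set $B_{H+1}=\emptyset$ and $M_{H+1}=0$.

Let $D_h=V_f(s_h)-V^*(s_h)$ and $D_h'=f(s_h,a_h)-Q^*(s_h,a_h)$. Then
$$D_h'-D_{h+1}=\big[y_h^*-Q^*(s_h,a_h)\big]-\big[y_h^f-f(s_h,a_h)\big]. \tag{5}$$
If $K_h$ occurs and neither function misses, then $|D_{h+1}|>u_h-2\xi=u_{h+1}$. For $h<H$ this implies $s_{h+1}\in B_{h+1}$, and for $h=H$ it is impossible. By (2), every policy satisfies
$$(1-p)P^\pi(K_h)\le M_{h+1}+P^\pi(K_h\cap X_h^f). \tag{6}$$

First take $\pi=\mu$. Then (4) and (6) give
$$P(K_h)\le\frac{M_{h+1}+4\eta}{1-3p}.$$
For a general $\pi$, the event $K_h\cap X_h^f$ depends on a single transition, so its probability is at most $C\,P(K_h\cap X_h^f)$. Therefore
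$$(1-p)M_h\le M_{h+1}+4C\eta+C\theta^4p\,\frac{M_{h+1}+4\eta}{1-3p}.$$
It follows that
$$M_h\le\Lambda(M_{h+1}+4C\eta),\qquad\Lambda=\frac{\theta^4(1+Cp)}{1-4p}.$$
Since $\theta^{4H}\le e^4$ and $(1-4/H)^{-H}\le256$, backward induction yields
$$\max_hM_h\le4CH\eta\Lambda^H\le1024e^4\,CH\eta\,(1+Cp)^H. \tag{7}$$

**Step 3: the greedy policy.** Under $\pi_f$ we have $V^*(s_h)-Q^*(s_h,a_h)=D_h'-D_h$. By (1) and $D_{H+1}=0$, the loss equals
$$\mathbb E^{\pi_f}\Big[-D_1+\sum_h(D_h'-D_{h+1})\Big].$$
Let $U=2\xi H\le8$. Each summand has three bounds:

- it is at most $2\xi$ if neither function misses, by (5);
- it is at most $2U$ if $s_h\notin B_h$ and $s_{h+1}\notin B_{h+1}$;
- it is always at most $4$.

Also, $-D_1\le U+2\cdot\mathbf 1[s_1\in B_1]$. By (2), coverage, and (4) for the sure event, the expected number of steps with a miss is at most $\delta+2C\delta+4CH\eta$. The loss is thus at most
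$$2U+2U(\delta+2C\delta+4CH\eta)+10H\max_hM_h.$$
By (7), this is at most $8\xi H(1+C\delta)+c'CH^2\eta(1+Cp)^H$. Substituting $\xi$ and $\eta$ proves the theorem. $\square$

### A.2 HIDING PART OF THE STATE

Each lower bound uses a *tape*: a list of independent entries, drawn as part of the initial state. A live state carries the unread entries. Step $t$ reads entry $t$ and discards it. Reading the tape is deterministic, as when a simulator reads its seed. A *dead* state stays dead and has zero rewards and values.

Each construction is a family of instances indexed by $\sigma$, on common state sets. Every state has a *view*, and the optimal action value $f_\sigma$ depends only on the step, view and action. We take $\mathcal F=\{f_\sigma\}$. A *view learner* sees only steps, views, actions and rewards, both in the data and when its policy is run.

**Lemma A.1.** *Suppose every view learner has expected loss at least $r$ when $\sigma$ is uniform. Then $R_n\ge r$, with the same $H,C,p,|\mathcal F|$ and actions. Uniform behavior is preserved.*

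*Proof.* Attach to the state a tag, uniform on $\{1,\dots,L\}$ and constant during the episode. At each step, rename the tagged states by an independent uniform permutation that preserves views. Transport the initial distribution, dynamics and behavior policy through these permutations. This preserves $p$ and $C$, and leaves each $f_\sigma$ unchanged.

Consider the $n$ data episodes and one further episode that evaluates the output policy. Their tags are distinct except with probability at most $(n+1)^2/L$. Given distinct tags, reveal the permutations as states are visited. Each new name is then uniform among the unused names with that step and view, regardless of the rest of the state.

A view learner can generate such names itself. It can therefore simulate any learner, changing the expected loss by at most $2H(n+1)^2/L$. Let $L\to\infty$. $\square$

The next two constructions use ticket values
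$$v_H=\tfrac12,\qquad(1+p)v_t=(1-p)v_{t+1}. \tag{8}$$
Since $p\le1/H$, we have $v_2\ge e^{-2}/2\ge1/15$.

### A.3 PROOF OF THEOREM 2.4

**Construction.** Let $\sigma\in\{\pm1\}^d$, $w=100\varepsilon$, $\alpha=2/C$ and $\kappa=1/(C-4)$. Define $\lambda$ by
$$\lambda\kappa=(1-\lambda)(1-\alpha)p. \tag{9}$$
The tape marks each step $2,\dots,H-1$ as *ripe* with probability $\lambda$. A live state has an index $i\in\{1,\dots,d\}$ and a holding $b\in\{0,1\}$. For each $i$, the episode starts live with index $i$ and $b=0$ with probability $w/d$. Otherwise it starts dead.

Actions are $a\in\{0,1\}$. In a live state:

- Step 1 sets $b\leftarrow a$ and pays zero.
- At steps $2\le t<H$, a ripe state dies. An unripe state dies by accident with probability $p$, and otherwise continues with $b\leftarrow a$.
- At these steps, the reward is $-1/2$ if $a\ne b$. If $a=b=1$, it is $\sigma_iv_t$ when ripe and $-\sigma_iv_t$ on an accident. Otherwise it is zero.
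- Step $H$ pays $\sigma_ibv_H$.

This MDP is $p$-deterministic.

**Values.** Backward induction gives $V^*=\sigma_ibv_t$ for $t\ge2$. Indeed, for $2\le t<H$, (8) gives

| | $a=0$ | $a=1$ |
|---|---|---|
| $b=1$ | $-1/2$ | $\sigma_iv_t$ |
| $b=0$ | $0$ | $-1/2+\mathbf 1[\text{unripe}](1-p)\sigma_iv_{t+1}$ |

and $a=b$ is optimal in each row. At step 1, $Q^*=a\sigma_iv_2$. The view is "dead" or $(i,b)$, together with the current ripeness when $b=0$.

**Behavior and coverage.** In live states, $\mu$ picks $a=1$ with probability $1-\alpha$ at step 1. At steps $2\le t<H$ with $b=1$, it picks $a=1$ with probability $1-\alpha$ if unripe and $\kappa$ if ripe. Elsewhere it is uniform.

Everything in the state except $b$ has the same law under all policies. Given that part of a live state, let $z_t=P^\mu(b=0)$. Then $z_2=\alpha$ and $z_{t+1}=z_t/2+(1-z_t)\alpha$, so $z_t\in[\alpha,2\alpha]$. Every occupancy ratio is therefore at most
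$$\max\Big\{\frac2\alpha,\ \frac1{(1-2\alpha)\alpha},\ \frac1{(1-2\alpha)\kappa}\Big\}=C.$$

**Indistinguishability.** Condition on a view history ending with $b=1$ at a step $t<H$. The step is ripe with probability $\lambda$, independently of that history. The observation "action 1, reward $\sigma_iv_t$, dead" has probability $\lambda\kappa$. The same observation with reward $-\sigma_iv_t$ has probability $(1-\lambda)(1-\alpha)p$. These are equal by (9), and no other observation before step $H$ involves $\sigma$.

Flipping $\sigma_i$ thus affects only episodes with index $i$ that are live at step $H$. From (9),
$$\frac1{1-\lambda}=1+\Big(1-\frac2C\Big)(C-4)p\ge1+(C-6)p\ge\frac{1+Cp}{1+6p}.$$
The total variation distance between the two view datasets is at most
$$n\,\frac wd\,(1-\lambda)^{H-2}\le e^6\,n\,\frac wd\,(1+Cp)^{-(H-2)}.$$

If $n\le d(1+Cp)^{H-2}/(200e^6\varepsilon)$, this is at most $1/2$. Averaging over $\sigma$, the first action at each index is then wrong with probability at least $1/4$, and a wrong action loses $v_2$. By (1) and Lemma A.1, $R_n\ge wv_2/4\ge w/60>\varepsilon$. $\square$

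### A.4 PROOF OF THEOREM 2.6

A uniform behavior policy cannot avoid ripe tickets deliberately. We instead make most tickets ripen only after a long run of holds.

**Construction.** Let $\sigma\in\{\pm1\}$, $\tau=\lfloor C\delta/1024\rfloor$, $\lambda=Cp/512$ and $\rho=p/(1+p)$. The hypotheses and $\delta\le1$ give
$$C\ge1024,\qquad\tau\ge1,\qquad\lambda\tau\le\tfrac12,\qquad\rho\tau\le\lambda/2,\qquad\tau+2\le H/2.$$

A tape entry $\omega_t$ is blank with probability $1-\lambda$. It equals $j\in\{0,\dots,\tau-1\}$ with probability $q_j=\rho(1-\rho)^j$, and equals $\tau$ with the remaining probability. Each of the values $0,\dots,\tau$ has probability at least $p/4$.

A live state is either *open*, with holding $b\in\{0,1\}$, or *closing*, with $b=1$ and a timer in $\{0,\dots,\tau\}$. The episode starts dead with probability $1/2$, and otherwise open with $b=0$. At steps $t<H$, taking $a\ne b$ costs $1/2$, except at step 1, where it is free. The transitions are:

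- **$a=0$.** An open state with a blank entry stays open, with $b=0$. Any other state dies.
- **Buy ($b=0$, $a=1$).** A blank entry leads to an open state with $b=1$. Any other entry starts a timer at $\omega_t$.
- **Hold ($b=a=1$).** At timer 0, the ticket pays $\sigma v_t$ and the state dies. Elsewhere, an accident of probability $p$ pays $-\sigma v_t$ and the state dies. Without an accident, a timer decreases by one. An open state stays open on a blank entry, and otherwise starts a timer at $\tau$.

Step $H$ pays $\sigma bv_H$. The MDP is $p$-deterministic, and the view is $b$ or "dead".

For $2\le t<H$, induction with (8) gives the action values $\sigma v_t$ for holding, $-1/2+\sigma v_{t+1}$ for buying, and $-b/2$ for $a=0$. So $V^*=\sigma bv_t$. At step 1, $Q^*=a\sigma v_2$.

**Coverage.** Dead states have occupancy ratio at most 4. For live states, we omit two factors common to all bounds: the initial probability $1/2$ and the probability of the unread tape. The chance of avoiding accidents is always at least $(1-p)^H\ge1/4$.

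An open state at step $t$ has probability at most $(1-\lambda)^{t-1}$ under any policy. If it is reachable, it has at least one eighth of that probability under $\mu$.

To reach timer $j$ at step $t$, the first nonblank entry must occur at a step $t-1-k$ with $0\le k\le\tau-j$. Unless $j+k=\tau$, that entry must equal $j+k$. Under any policy, the probability is therefore at most
$$\Big(\lambda+\sum_{l<\tau}q_l\Big)(1-\lambda)^{t-2-\tau}\le4\lambda(1-\lambda)^{t-2}.$$
The behavior policy reaches the same state by buying at step $t-1$ with $\omega_{t-1}=j$. This has probability at least
$$\tfrac18(1-\lambda)^{t-2}\cdot\tfrac12\cdot\tfrac p4.$$
Including a factor 2 for the current action, every ratio is at most $512\lambda/p=C$.

**Indistinguishability.** The sign $\sigma$ affects only the payout, of which there is at most one per episode. Fix a view history ending in a purchase, and number the consecutive holds after it $k=0,1,\dots$. For $k<\tau$, up to a common factor, the two payouts at hold $k$ have probabilities
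$$q_k(1-p)^k\qquad\text{and}\qquad(1-\rho)^{k+1}(1-p)^kp.$$
They are equal because $\rho=(1-\rho)p$.

The two view laws can thus differ only on three events:

- A timer that started at $\tau$ pays out. This needs $\tau+1$ further holds, so it has probability at most $2^{-\tau}$.
- An accident follows at least $\tau$ consecutive holds. This has probability at most $pH2^{-\tau}\le2^{-\tau}$.
- The state is live at step $H$. This has probability at most $(1-\lambda)^{H-\tau-2}\le e^{-C\delta/1024}\le2^{-\tau}$.

For $n\le2^\tau/3$, the view datasets are within total variation $1/2$. The expected loss from the first action is then at least $\frac12\cdot\frac14v_2\ge1/120$. Apply Lemma A.1. $\square$

### A.5 PROOF OF THEOREM 2.7

We force the agent to place about $1+C\delta$ bets, each with a stake of order $\delta$. Stakes this small can drift to zero before the last step, which removes the informative tickets of Section 3.2.

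**Construction.** Let $\sigma\in\{\pm1\}^H$, $m=\lfloor(H-1)/4\rfloor$ and $\kappa=144/C$. Note that $m\ge\max\{2,H/8\}$. Define $\lambda$ by
$$\lambda\kappa=(1-\lambda)p/2,\qquad\text{so that}\qquad\lambda=\frac{Cp}{Cp+288}\ge\frac{Cp}{289}. \tag{10}$$
Each tape entry holds a ripeness bit of mean $\lambda$ and an independent sign $z_t$, with $P(z_t=1)=1/4$. Let $W_1=m$ and $W_{t+1}=W_t+z_t\mathbf 1[W_t>0]$. Set
$$v_H=\frac p8,\qquad\Big(1+\frac p2\Big)v_t=(1-p)v_{t+1},\qquad k_t=\frac{2(1-p)v_{t+1}}p\le\frac14.$$
The stake is $x_t=v_tW_t\le5/32$.

A live state has view $(i,b,W_t)$, with holding $b\in\{-1,0,1\}$. Initially $i=1$ and $b=0$. At a step $t<H$, action $a\in\{-1,0,1\}$ costs
$$x_t|a-b|+x_t\mathbf 1[a=0].$$
One of the following then occurs.

| Case | Probability | Additional reward | Next view |
|---|---|---|---|
| ripe | $1$ | $\sigma_iax_t$ | $(i+1,0,W_{t+1})$ |
| unripe, accident | $p/2$ | $-\sigma_iax_t$ | $(i+1,0,W_{t+1})$ |
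| unripe, crash | $p/2$ | $-\sigma_iaz_tk_t\mathbf 1[W_t>0]$ | dead |
| unripe, usual | $1-p$ | $0$ | $(i,a,W_{t+1})$ |

Step $H$ pays $\sigma_ibx_H$. Rewards lie in $[-1,1]$, and the MDP is $p$-deterministic.

**Values.** We claim that $V^*=\sigma_ibx_t$. Assume this at step $t+1$. The expected additional reward plus next value is $\sigma_iax_t$ in a ripe state, and also when $W_t=0$. In an unripe state with $W_t>0$, it is
$$\sigma_ia\Big[(1-p)v_{t+1}(W_t+z_t)-\frac p2v_tW_t-\frac p2z_tk_t\Big]=\sigma_iax_t.$$
Hence
$$Q^*=\sigma_iax_t-x_t|a-b|-x_t\mathbf 1[a=0].$$
This lies in $[-1,1]$ and depends on the state only through its view. It is at most $\sigma_ibx_t$, with equality at $a=b$ when $b\ne0$, and at $a=\sigma_i$ when $b=0$. This proves the claim. When $b=0$, any action other than $\sigma_i$ loses at least $x_t$.

**Behavior and coverage.** In live states before step $H$, $\mu$ takes each of $a=\pm1$ with probability
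$$\tfrac14\cdot3^{-\mathbf 1[z_t=-1]}\,\kappa^{\mathbf 1[\text{ripe}]},$$
and takes $a=0$ otherwise. Elsewhere it is uniform.

Condition on the tape, the accidents and the crashes, whose joint law does not depend on the policy. Only $b$ remains controllable. It is either forced to be zero or equals the action at the preceding unripe step. Each attainable value thus has $\mu$-probability at least $1/12$. Each current action has probability at least $\kappa/12$. The concentrability is at most $144/\kappa=C$.

**Indistinguishability.** Fix a live view history before step $H$, an action $a\ne0$, and a sign $z$. The joint probability of $(a,z,\text{ripe})$ is $\lambda\kappa/16$. That of $(a,z,\text{unripe})$ is $(1-\lambda)/16$.

By (10), the first two rows of the table are equally likely. They have the same next view and opposite additional rewards. In the third row, the two signs are equally likely and the next view is the same. The action $a=0$ yields no reward involving $\sigma$. So the law of the view data before the final reward does not depend on $\sigma$.

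The final reward is zero when $W_H=0$ or the state is dead. By Hoeffding's inequality,
$$P(W_H>0)\le P\Big(\sum_{t\le4m}z_t>-m\Big)\le e^{-m/8}\le e^{-H/64}.$$
With probability at least $1/2$, every data episode therefore ends dead or with $W_H=0$. Given any such dataset, a uniform $\sigma$ is still uniform.

**Loss.** In the evaluation episode, $\sigma_i$ affects nothing before the first action at index $i$. That action is taken with $b=0$, and it differs from $\sigma_i$ with probability at least $1/2$.

For $t\le\lfloor m/2\rfloor+1$, we have $W_t\ge m/2\ge H/16$ and $v_t\ge pe^{-3/2}/8\ge p/36$. Hence $x_t\ge\delta/576$.

The state is live with probability at least $1/2$ at every step, and each ripe step starts a new index. The expected number of indices started in this period is therefore at least $1+\lambda\lfloor m/2\rfloor/2\ge1+\lambda H/48$. By (1) and (10), the expected loss is at least
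$$\frac14\cdot\frac\delta{576}\Big(1+\frac{C\delta}{48\cdot289}\Big)\ge c(\delta+C\delta^2).$$
Lemma A.1 completes the proof. $\square$
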